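\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\allowdisplaybreaks
\def\tr{{\rm tr\,}}
\def\diag{{\rm diag}}
\def\RB{{\rm RB}}
\def\Psih{\widehat\Psi}
\def\ga{\gamma}
\def\gat{\tilde\gamma}
\def\ka{\kappa}
\def\la{\lambda}
\def\Si{\Sigma}
\def\Om{\Omega}
\def\qed{\hfill$\Box$}

\begin{document}
\title{Smallest Bias of Positive-definite Covariance Estimators in a Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corrected confidence regions in the multivariate Fay-Herriot model rely on an estimator of the random effects covariance matrix that is both positive definite and second-order unbiased.
We ask how much bias positive definiteness forces on an arbitrary estimator when $k$ characteristics are observed in $m$ areas.
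With a common sampling covariance matrix $D$, the two properties can hold uniformly over covariance matrices above $\la D$ if $\lim k/m<\{1-(1+\la)^{-1/2}\}^2$.
Beyond this threshold the bias cannot even tend to zero.
Over all covariance matrices, the smallest worst-case relative bias has order $\min(1,\sqrt{k/m})$, also for unequal sampling covariances.
In the equal case we find its exact limit when $\lim k/m>0.0924$, and a closed-form estimator attaining it.
When $k\to\infty$ and $k/m\to0$, the minimax bias near the origin is asymptotically $\varphi^{-5/2}\sqrt{k/m}$, where $\varphi$ is the golden ratio.
\end{abstract}

\section{Introduction}

Survey estimates for small areas are usually too noisy to be used alone, and the area-level model of Fay and Herriot (1979) stabilizes them by shrinkage toward a regression fit; see Rao and Molina (2015).
Its multivariate version, due to Fay (1987), treats $k$ characteristics of each of $m$ areas jointly.
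The predictor, its mean squared error matrix and the associated confidence region all depend on the covariance matrix $\Psi$ of the random effects, which has to be estimated.

\medskip
Ito and Kubokawa (2021) obtained a second-order correct confidence region for a fully unknown $\Psi$.
Their construction makes two demands on the estimator of $\Psi$.
It should be positive definite, since otherwise the correction is unstable, and its bias should be $o(m^{-1})$.
They met both demands, for fixed $k$ and fixed nonsingular $\Psi$, by adjusting the eigenvalues of a moment estimator of the type of Prasad and Rao (1990).
This pointwise result does not say how far the two demands remain compatible when $\Psi$ is small or $k$ is not negligible relative to $m$.

\medskip
The conflict between nonnegativity and unbiasedness is classical.
LaMotte (1973) showed that nonnegative unbiased quadratic estimators of variance components rarely exist, and Hartung (1981) minimized the bias among nonnegative quadratic estimators.
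Jacob and Thiery (2015) proved general impossibility results for nonnegative, exactly unbiased estimation.
For matrices, Hill and Thompson (1978) found that the moment estimator is often indefinite, and Fan and Johnstone (2019) described its spectrum in high dimensions.
Remedies include truncation (Amemiya, 1985), estimators with improved risk (Srivastava and Kubokawa, 1999), adjusted likelihoods (Li and Lahiri, 2010) and high-dimensional shrinkage (Xie and Johnstone, 2026).
We know of no earlier result giving the dependence on $k$ of the smallest bias among all nonnegative-definite estimators, or its constant.

\medskip
In this paper, we study that smallest bias, with no restriction on the form or the variance of the estimator.
We first locate the value of $k/m$ at which positive-definite, second-order unbiased estimation stops being possible.
It is the value at which the unadjusted moment estimator stops being positive definite, so no adjustment can extend the range.
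We then consider the worst case over $\Psi$.
We give a lower bound with an explicit constant and an estimator, a perfect square in the sample covariance matrix, that attains it.
The bound is attained over all $\Psi$ when $\lim k/m>0.0924$, and near the origin when $k/m\to0$.
For smaller ratios than $0.0924$, we determine the minimax bias over all $\Psi$ only within a factor of $1.18$.
The sharp results assume equal sampling covariances and $k\to\infty$, while the order of the bias is obtained without these assumptions.

\medskip
The lower bounds involve two difficulties.
First, we need to know how sample eigenvectors spread over population directions.
We use an exact conditional identity, whose leading term is the overlap formula of Ledoit and P\'ech\'e (2011).
Second, an estimator can change its expectation by being huge on a rare event, so statements holding with high probability do not suffice.
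We control such events through the bias at other parameter values.
One step borrows the idea of tilting by a spherical integral from Guionnet and Husson (2020).

\medskip
Section \ref{sec:model} sets up the problem and states the lemmas.
Section \ref{sec:range} gives the threshold, and Section \ref{sec:min} treats the minimax bias.
Section \ref{sec:ext} covers unequal sampling covariances and the mean squared error matrix.
Numerical values are in Section \ref{sec:num}, and the longer proofs are in the Appendix.

\section{Multivariate Fay-Herriot Model and Worst-case Bias}
\label{sec:model}

The direct estimates $y_1,\ldots,y_m$ are independent, with
\begin{equation}
y_i\sim{\cal N}_k(X_i\beta,\ \Psi+D_i).
\label{eqn:model}
\end{equation}
Here $X_i$ and the positive-definite matrices $D_i$ are known, while $\beta$ and $\Psi\succeq0$ are unknown.
We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the operator norm and $A_+$ for the positive part of a symmetric matrix $A$.
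Except in Proposition \ref{prp:uneq}, we assume

\medskip
(A1)\ $D_1=\cdots=D_m=D$.

\medskip\noindent
Put $\Si=\Psi+D$. The relative bias of an estimator $\Psih$ is
$$
\RB(\Psih)=\big\|\Si^{-1/2}(E[\Psih]-\Psi)\Si^{-1/2}\big\|,
$$
taken to be infinite if the expectation does not exist.
Thus $\RB\le b$ means $-b\Si\preceq E[\Psih]-\Psi\preceq b\Si$.
For $0\le\la<\la'\le\infty$, define
$$
B(\la,\la')=\inf_{\Psih\succeq0}\ \sup\{\RB(\Psih):\ \beta \text{ arbitrary},\ \la D\preceq\Psi\preceq\la'D\},
$$
where the infimum is over all measurable nonnegative-definite estimators.
Positive-definite estimators give the same infimum, because a small multiple of $D$ can be added.
The criterion is invariant under nonsingular linear transformations of the responses, so from now on we take $D=I$.

\medskip
Let $p$ be the dimension of the linear span of the matrices $X_1,\ldots,X_m$, and let $n=m-p$.
If all responses share the same covariates, $p$ is at most the number of covariates.
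Take an orthonormal basis $w_1,\ldots,w_n$ of $\{w\in\mathbb R^m:\sum_iw_iX_i=0\}$ and set
$$
S={1\over n}\sum_{j=1}^n\xi_j\xi_j^\top,\qquad \xi_j=\sum_{i=1}^mw_{ji}y_i,\qquad \ga_n={k+1\over n}.
$$
Then $nS$ is Wishart with $n$ degrees of freedom, and
\begin{equation}
E[S]=\Si,\qquad E[S^{-1}]=(1-\ga_n)^{-1}\Si^{-1}\quad(\ga_n<1).
\label{eqn:mom}
\end{equation}
In particular, the moment estimator $S-I$ is unbiased.
For asymptotic upper bounds we assume

\medskip
(A2)\ $m\to\infty$ and $p/m\to0$.

\medskip
All lower bounds are proved in the submodel $\beta=0$, so they hold for any design.
In this submodel observations can be discarded, so a lower bound for $m'>m$ areas also holds for $m$ areas.
Write the sufficient statistic as
$$
V={1\over m}\sum_{i=1}^my_iy_i^\top=O\,\diag(\ell)\,O^\top,\qquad \ell_1\le\cdots\le\ell_k .
$$
When $\Si=I$, we may take $O$ Haar distributed and independent of $\ell$.
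Relative to this law, $(O,\ell)$ has under $\Si=\Om^{-1}$ the density
\begin{equation}
(\det\Om)^{m/2}\exp\Big\{-{m\over2}\tr[(\Om-I)V]\Big\}.
\label{eqn:dens}
\end{equation}
We need four lemmas, all proved in the Appendix.

\begin{lem}
\label{lem:eq}
Suppose that a nonnegative-definite estimator has $\RB\le b$ for $\beta=0$ and $\la I\preceq\Psi\preceq\la'I$.
Then so does an estimator of the form $F=O\,\diag(f_1,\ldots,f_k)O^\top$ with $f_j=f_j(\ell)\ge0$.
\end{lem}

We test such an estimator at the precision matrices
\begin{equation}
\Om=\diag(u_1,\ldots,u_J,c,\ldots,c),\qquad 0<c<u_a<1,
\label{eqn:Om}
\end{equation}
with $J<k\le m$. Put
$$
\gat={k-J\over m},\qquad z(u)={1\over u}-{\gat\over u-c},\qquad h={k^{1/8}\over\sqrt m},\qquad \tau={k^{1/4}\over\sqrt m}.
$$
The function $z$ is the map that locates outlying sample eigenvalues in Baik and Silverstein (2006).
Let $\Delta$ be the leading $J\times J$ block of $V-\Si$, and let $\Delta_\tau=\|\Delta\|1\{\|\Delta\|>\tau\}$.
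With expectations taken under (\ref{eqn:Om}), define
$$
P_{aj}=E[O_{aj}^2\mid\ell],\quad Q_j=\sum_{a\le J}P_{aj},\quad
\rho_j=E\Big[\Delta_\tau\sum_{a\le J}O_{aj}^2\ \Big|\ \ell\Big],\quad \rho=E[\Delta_\tau\mid\ell].
$$
By orthogonality, $\sum_jP_{aj}=1$, $Q_j\le1$, $\rho_j\le\rho$ and $\sum_j\rho_j=J\rho$. Also,
\begin{equation}
g_a:=E[F_{aa}]=E\Big[\sum_jf_jP_{aj}\Big].
\label{eqn:g}
\end{equation}

\begin{lem}
\label{lem:id}
For $a\le J$ and $j\le k$,
$$
\Big|(u_a-c)\{\ell_j-z(u_a)\}P_{aj}-{1-Q_j\over m}\Big|\le(u_a-c)(\tau Q_j+\rho_j).
$$
\end{lem}

The next two lemmas bound the contribution of rare events to the mean of a statistic $T=T(\ell)\ge0$.
They will be applied to $T=\tr F$.

\begin{lem}
\label{lem:tilt}
Suppose that $E[T]\le M$ under every precision matrix $\Om-H$, where $H$ is symmetric, vanishes outside the leading $J\times J$ block and has $\|H\|\le h$.
Then, under $\Om$, $E[T\rho]\le M\tau/k^2$ for $k\ge k_0$, where $k_0$ depends only on $J$ and a positive lower bound for $c$.
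\end{lem}

\begin{lem}
\label{lem:edge}
Let $J=2$ and $u_2<u_1$. Suppose that $E[T]\le M$ under the precision matrix $\diag(u_1,u_1,c,\ldots,c)$.
Then, under $\Om$ and for every real $y$,
$$
E[T\,1\{\ell_2\le y\}]\le2kM\exp\Big\{-{m\over2}\int_{u_2}^{u_1}(z(t)-y)\,dt\Big\}.
$$
\end{lem}

\section{Range of Second-order Unbiased and Positive-definite Estimation}
\label{sec:range}

We begin with the favorable case in which $\Psi$ is known to be bounded away from singularity.

\begin{thm}
\label{thm:range}
Assume {\rm (A1)}, {\rm (A2)} and $k/m\to\ga\in[0,\infty]$.
Fix $\la>0$ and let $\ga_\la=\{1-(1+\la)^{-1/2}\}^2$.

{\rm (1)}\ If $\ga<\ga_\la$, the positive-definite estimator $(S-I)_++e^{-n}I$ has $\RB=O(e^{-\delta m})$ for some $\delta>0$, uniformly in $\beta$ and $\Psi\succeq\la I$.

{\rm (2)}\ If $\ga>\ga_\la$, then $\liminf B(\la,\la')>0$ for every $\la'>\la$.
\end{thm}

Both parts are proved in the Appendix.
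Part (1) follows from a standard bound on the smallest Wishart eigenvalue, and the content of the theorem is part (2).
Beyond the threshold, the bias of a nonnegative-definite estimator cannot tend to zero uniformly, even if the eigenvalues of $\Psi$ are known to lie in an arbitrarily short fixed interval.
For example, if the model variance is about equal to the sampling variance, so that $\la=1$, the threshold is $1/\ga_\la\approx11.7$ areas per characteristic.

\section{Derivation of a Positive-definite Estimator with Minimax Bias}
\label{sec:min}

We now allow $\Psi$ to approach singularity.
Estimators that are quadratic forms in the data cannot have worst-case relative bias $b<1/2$.
Indeed, at $\beta=0$ their mean is a linear function $L(\Si)$, and taking $\Si=I$ and $\Si=tI$ with $t\to\infty$ gives $(1-b)I\preceq L(I)\preceq bI$.
We use instead
\begin{equation}
\Psih^{SQ}=q\,(S-rD)S^{-1}(S-rD),\qquad q>0,
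\label{eqn:SQ}
\end{equation}
written here for a general $D$.
This matrix is positive definite almost surely when $\ga_n<1$, and its mean is given exactly by (\ref{eqn:mom}).

\medskip
The constants $q$ and $r$, and the resulting bias $b^*$, are functions of a ratio $\ga$.
For $0<\ga<1/3$, let $\ka\in(0,\sqrt5-2)$ solve
\begin{equation}
\ga={(1-4\ka-\ka^2)^2\over(1-\ka)^3(3+\ka)}.
\label{eqn:ka}
\end{equation}
The logarithmic derivative of the right side is less than $-8+3/(1-\ka)<0$.
Hence the right side decreases from $1/3$ to $0$, and $\ka$ is unique. Define
\begin{equation}
\begin{split}
b^*(\ga)&={1-4\ka-\ka^2\over4},\qquad u={\ka(3+\ka)\over1-\ka},\\
q&={(1-\ka)(3+\ka)(1-2\ka-\ka^2)\over16\,b^*(\ga)},\qquad r={2(1+\ka)\over(1-\ka)(3+\ka)}.
\end{split}
\label{eqn:const}
\end{equation}
For $1/3\le\ga<1$, define
$$
b^*(\ga)={\ga\over1+\ga},\qquad q={1\over1+\ga},\qquad r=1-\ga.
$$
For $\ga\ge1$, set $b^*(\ga)=1/2$ and $\Psih^{SQ}=S/2$.

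\medskip
The function $b^*$ is continuous. With $\varphi=(1+\sqrt5)/2$,
\begin{equation}
{b^*(\ga)\over\sqrt\ga}={\sqrt{(1-\ka)^3(3+\ka)}\over4}\ \longrightarrow\ \varphi^{-5/2}\approx0.3003\qquad(\ga\to0).
\label{eqn:gold}
\end{equation}
Consequently $b^*(\ga')/b^*(\ga)\to1$ whenever $\ga'/\ga\to1$.
Let $\ga_0\approx0.09238$ be the value of (\ref{eqn:ka}) at $\ka=(\sqrt{57}-7)/4$.
For $\ga<1/3$, we have $u\le1/2$ if and only if $\ga\ge\ga_0$.

\begin{thm}
\label{thm:up}
Assume {\rm (A1)}, and compute the constants of $\Psih^{SQ}$ at $\ga=\ga_n$.
Then $\RB(\Psih^{SQ})\le b^*(\ga_n)$ for all $\Psi\succeq0$ if $\ga_n\ge\ga_0$.
If $\ga_n<\ga_0$, the same bound holds for $0\preceq\Psi\preceq\Lambda I$, where $\Lambda=2(1-u)/(2u-1)$.
\end{thm}

{\bf Proof}.\ \
Write $\ga=\ga_n$. The relative bias is $\|R(\Si^{-1})\|$ for a polynomial $R$, and the eigenvalues of $\Si^{-1}$ lie in $(0,1]$.
For $\ga\ge1$, $R(x)=x-1/2$. For $\ga<1$, (\ref{eqn:mom}) gives
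$$
R(x)=q-1+(1-2qr)x+{qr^2\over1-\ga}x^2 .
$$
If $1/3\le\ga<1$, this is $\{-\ga+(3\ga-1)x+(1-\ga)x^2\}/(1+\ga)$, which increases from $-b^*$ to $b^*$ on $[0,1]$.

If $\ga<1/3$, equation (\ref{eqn:ka}) gives
\begin{equation}
1-\ga={2(1+\ka)^2(1-2\ka-\ka^2)\over(1-\ka)^3(3+\ka)}.
\label{eqn:1g}
\end{equation}
With $A=(1-\ka)^2/(8b^*)$, substitution of (\ref{eqn:const}) and (\ref{eqn:1g}) yields
$$
{qr^2\over1-\ga}=A,\qquad 2qr-1=2Au,\qquad q-1=Au^2-b^*,\qquad A(1-u)^2=2b^*.
$$
Therefore $R(x)=b^*\{2(x-u)^2/(1-u)^2-1\}$, and $|R|\le b^*$ on $[2u-1,1]$.
This interval contains $(0,1]$ if $u\le1/2$, and equals $[(1+\Lambda)^{-1},1]$ otherwise.
\qed

\bigskip
The next theorem, proved in the Appendix, shows that no estimator does better when $k$ is large.

\begin{thm}
\label{thm:low}
Assume {\rm (A1)} and let $k\to\infty$, with $m$ depending on $k$ in any way. Then
$$
B(0,\infty)\ge\{1-o(1)\}\,b^*(k/m).
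$$
If $k/m\to0$, the same bound holds for $B(0,3\sqrt{k/m})$.
\end{thm}

The proof uses the fact that $z$ is not one-to-one.
We choose two precisions $u_2<u_1\approx1$ with $z(u_1)=z(u_2)$.
All sample eigenvectors but one then load on the two corresponding coordinates in nearly the same proportion.
An estimator that assigns enough variance to the second coordinate must therefore assign some to the first, where the random effect has almost none.

\medskip
For $\ga_n<\ga_0$, Theorem \ref{thm:up} does not cover large $\Psi$.
There we use truncation after a shift. For $\ga_n<8/9$, let
$$
t_n=\big\{\sqrt{8(1-\ga_n)/\ga_n}-1\big\}^{-1},\qquad \Psih^{TR}=\{S-(1+t_n)I\}_+ .
$$

\begin{prp}
\label{prp:tr}
Assume {\rm (A1)}.

{\rm (1)}\ $\RB(\Psih^{TR})\le t_n$ for all $\Psi\succeq0$, and $t_n<1.18\,b^*(\ga_n)$ if $\ga_n\le\ga_0$.

{\rm (2)}\ Let $\chi=1\{\la_{\min}(S)\le1+2\ga_n^{1/4}\}$.
The positive-definite estimator $\{S-(1+t_n\chi)I\}_++n^{-2}I$ has $\RB\le\{1+o(1)\}t_n$ uniformly in $\Psi\succeq0$ as $\ga_n\to0$.
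Under {\rm (A2)}, for fixed $k$ and nonsingular $\Psi$, it is $\sqrt m$-consistent with bias $O(m^{-2})$.
\end{prp}

{\bf Proof}.\ \
Take $\Si$ diagonal. By invariance under sign changes of coordinates, both estimators have diagonal means.
Consider a coordinate vector $e$ with variance $\sigma\ge1$.
Let $s$ be a positive random variable such that $E[f(s)]=E[e^\top f(S)e]$ for all $f\ge0$.
By (\ref{eqn:mom}) and the Cauchy-Schwarz inequality, for $v>0$,
$$
(E|s-v|)^2\le E[s]\,E[(s-v)^2/s]=(\sigma-v)^2+v^2\ga',\qquad \ga'={\ga_n\over1-\ga_n}.
$$
This gives a variant of the inequality of Scarf (1958):
\begin{equation}
1-v\le E[(s-v)_+]-(\sigma-1)\le1-v+{1\over2}\Big\{v-\sigma+\sqrt{(\sigma-v)^2+v^2\ga'}\Big\}.
\label{eqn:scarf}
\end{equation}
The right side decreases in $\sigma$.
For $v=1+t_n$ we have $v^2\ga'=8t_n^2$, so its value at $\sigma=1$ is $t_n$.
This proves the first claim. Next, (\ref{eqn:ka}) and (\ref{eqn:1g}) give
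$$
b^*/t_n=(1+\ka)\sqrt{1-2\ka-\ka^2}-(1-4\ka-\ka^2)/4.
$$
On $[(\sqrt{57}-7)/4,\sqrt5-2]$, the first term has second derivative below $-3$, so the function is concave.
It exceeds $0.848>1/1.18$ at both endpoints, which completes part (1).

The estimator in part (2) is at least $S-(1+t_n)I$, so only its upward bias needs a bound.
If $\sigma\le1+\ga_n^{1/4}$, we bound the estimator by $\Psih^{TR}+\{t_n(1-\chi)+n^{-2}\}I$ and use
$$
P(\chi=0)\le P(e^\top Se-\sigma>\ga_n^{1/4})\le{2\sigma^2\over n\sqrt{\ga_n}}\to0.
$$
Otherwise we bound it by $(S-I)_++n^{-2}I$.
Then (\ref{eqn:scarf}) with $v=1$ bounds the bias by $\ga'/(4\ga_n^{1/4})+n^{-2}=o(t_n)$.
Finally, the estimator differs from $S-I$ by a bounded matrix.
For fixed $k$ and nonsingular $\Psi$, this matrix equals $n^{-2}I$ outside an event of exponentially small probability.
\qed

\bigskip
The estimator in part (2) is even and translation invariant, so it meets conditions (H1)--(H3) of Ito and Kubokawa (2021).
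Combining the upper and lower bounds gives the following conclusion.
Its second part uses $\Lambda/\sqrt{\ga_n}\to4\varphi^{-1/2}>3$ as $\ga_n\to0$.

\begin{cor}
\label{cor:main}
Assume {\rm (A1)}, {\rm (A2)}, $k\to\infty$ and $k/m\to\ga\in[0,\infty]$.

{\rm (1)}\ If $\ga>\ga_0$, then $B(0,\infty)\to b^*(\ga)$, and $\Psih^{SQ}$ attains the limit.

{\rm (2)}\ If $\ga=0$, then $B(0,3\sqrt{k/m})=\{\varphi^{-5/2}+o(1)\}\sqrt{k/m}$, and $\Psih^{SQ}$ attains this value.

{\rm (3)}\ In all cases, $1-o(1)\le B(0,\infty)/b^*(k/m)\le1.18+o(1)$.
\end{cor}

We do not know whether the ratio in part (3) tends to one for $\ga<\ga_0$.

\section{Unequal Sampling Covariances and the Mean Squared Error Matrix}
\label{sec:ext}

We first drop (A1). The order of the minimax bias is unchanged, and it holds for every $k$.

\begin{prp}
\label{prp:uneq}
In model $(\ref{eqn:model})$, suppose that $D\preceq D_i\preceq KD$ for all $i$, and define $\RB$ and $B$ with this $D$.
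Then Theorem {\rm\ref{thm:range} (2)} and Theorem {\rm\ref{thm:low}} remain valid.
Moreover, for all $k$ and $m$ with $p\le m/2$,
$$
C_1\min(1,\sqrt{k/m})\le B(0,\infty)\le C_2\min(1,\sqrt{k/m}),
$$
where $C_1>0$ is an absolute constant and $C_2$ depends only on $K$.
\end{prp}

The shape of the empirical Bayes confidence region is governed by $G_1(\Psi)=D-D\Si^{-1}D$, the leading term of the mean squared error matrix.
One may try to avoid Theorem \ref{thm:range} by estimating this matrix directly.
This moves the threshold but does not remove it.

\begin{prp}
\label{prp:G1}
Assume {\rm (A1)} with $D=I$, {\rm (A2)} and $k/m\to\ga$, and fix $\la>0$.
If $\sqrt\ga<\la/(2+\la)$, there is a positive-definite estimator $\widehat G$ for which $\|E[\widehat G]-G_1(\Psi)\|$ is exponentially small in $m$, uniformly in $\Psi\succeq\la I$.
If $\sqrt\ga>\la/(2+\la)$, then for every $\la'>\la$ and every sequence of nonnegative-definite estimators, the supremum of this bias over $\beta$ and $\la I\preceq\Psi\preceq\la'I$ has a positive lower limit.
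\end{prp}

Both propositions are proved in the Appendix.

\section{Finite Sample Values of the Bias}
\label{sec:num}

Theorem \ref{thm:up} and Proposition \ref{prp:tr} (1) involve no approximation.
Table \ref{tab:val} evaluates their formulas.
For instance, with $k=2$ and $n=30$ we have $\ga_n=0.1$, and the bias of $\Psih^{SQ}$ is at most about $11.3\%$ of $\Psi+D$ for every $\Psi$.
Quadratic estimators cannot guarantee less than $50\%$.
We do not claim that $\Psih^{SQ}$ is minimax for such small $k$, nor that it has small variance.

\begin{table}[htbp]
\centering
\begin{tabular}{cccccc}
\toprule
$\ga_n$ & $q$ & $r$ & $\Lambda$ & $b^*(\ga_n)$ & $t_n$\\
\midrule
0.01 & 2.72 & 0.950 & 0.47 & 0.032 & 0.037\\
0.05 & 1.39 & 0.885 & 2.65 & 0.076 & 0.088\\
0.10 & 1.08 & 0.834 & $\infty$ & 0.113 & 0.134\\
0.20 & 0.86 & 0.755 & $\infty$ & 0.175 & 0.215\\
1/3 & 0.75 & 0.667 & $\infty$ & 0.250 & 0.333\\
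0.50 & 0.67 & 0.500 & $\infty$ & 0.333 & 0.547\\
\bottomrule
\end{tabular}
\caption{Constants of $\Psih^{SQ}$, its bias bound $b^*$ for $\Psi\preceq\Lambda D$, and the bias bound $t_n$ of $\Psih^{TR}$ for all $\Psi$.}
\label{tab:val}
\end{table}

For comparison, let $k\to\infty$ and $k/n\to0$.
By the semicircle law of Bai and Yin (1988), ordinary truncation $(S-I)_+$ has bias asymptotic to $\{4/(3\pi)\}\sqrt{k/n}\approx0.424\sqrt{k/n}$ at $\Psi=0$.
The corresponding constant is $8^{-1/2}\approx0.354$ for $t_n$ and $0.300$ for the lower bound.

\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{lem:eq}}

By sufficiency, $F_0(V)=E[\Psih\mid V]$ is a nonnegative-definite estimator with the same mean as $\Psih$.
Put $F(V)=\int\Gamma^\top F_0(\Gamma V\Gamma^\top)\Gamma\,d\Gamma$, with Haar measure on the orthogonal group.
The parameter set is orthogonally invariant, so the inequalities $-b\Si\preceq E[F_0]-\Psi\preceq b\Si$ pass to $F$.
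The estimator $F$ is orthogonally equivariant.
In particular, $F(\diag(\ell))$ commutes with all diagonal sign matrices, and hence is diagonal.
\qed

\subsection{Proof of Lemma \ref{lem:id}}

Given $\ell$, the density of $O$ with respect to Haar measure is proportional to $\exp\{-m\,\tr(\Om V)/2\}$.
Let $x$ be the $j$-th column of $O$, and fix $l>J$.
Multiply $O$ on the left by a rotation in the coordinates $(a,l)$, and differentiate in the angle at zero.
The derivatives of $x_a$, $x_l$, $V_{aa}$ and $V_{ll}$ are $x_l$, $-x_a$, $2V_{al}$ and $-2V_{al}$.
Invariance of Haar measure, applied to $x_ax_l$ times the density, gives
$$
E\big[x_l^2-x_a^2-m(u_a-c)V_{al}x_ax_l\mid\ell\big]=0.
$$
Let $\bar x=(x_1,\ldots,x_J)^\top$.
Since $Vx=\ell_jx$, we have $\sum_{l>J}V_{al}x_l=(\ell_j-1/u_a)x_a-(\Delta\bar x)_a$.
Summing over $l>J$ and dividing by $m$, we obtain
$$
{1-Q_j\over m}=(u_a-c)\Big(\{\ell_j-z(u_a)\}P_{aj}-E[x_a(\Delta\bar x)_a\mid\ell]\Big).
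$$
The lemma follows from $|x_a(\Delta\bar x)_a|\le(\tau+\Delta_\tau)|\bar x|^2$.
\qed

\subsection{Proof of Lemma \ref{lem:tilt}}

For $a,a'\le J$, take $H=\pm(h/2)(e_ae_{a'}^\top+e_{a'}e_a^\top)$.
The matrix $H\Si$ has at most two nonzero eigenvalues.
They are real, and their absolute values are at most $h/c\le1/2$ for large $k$.
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the likelihood ratio of $\Om-H$ to $\Om$ satisfies
$$
\det(I-H\Si)^{m/2}e^{m\,\tr(HV)/2}\ge\exp\{\pm mh\Delta_{aa'}/2-mh^2/c^2\}.
$$
Also $\|\Delta\|\le J\max|\Delta_{aa'}|$.
With $\theta=mh/(2J)$, summation over $a$, $a'$ and the signs gives
$$
E[Te^{\theta\|\Delta\|}]\le2J^2M\exp(k^{1/4}/c^2).
$$
For large $k$ we have $\theta\tau=k^{3/8}/(2J)\ge1$, and so $\Delta_\tau\le\tau e^{\theta(\|\Delta\|-\tau)}$.
As $T$ is a function of $\ell$,
$$
E[T\rho]=E[T\Delta_\tau]\le2J^2M\tau\exp\{k^{1/4}/c^2-k^{3/8}/(2J)\},
$$
which is at most $M\tau/k^2$ for large $k$.
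\qed

\subsection{Proof of Lemma \ref{lem:edge}}

Let $V'$ be $V$ without its first row and column, and let $\ell'$ be its smallest eigenvalue.
By interlacing, $\ell'\le\ell_2$.
In computing the mean of a function of $\ell$, we may average (\ref{eqn:dens}) over the rotations that fix the first coordinate.
For the precision matrix $\diag(u_1,t,c,\ldots,c)$, the averaged density is
$$
L(t)=C(V)\,t^{m/2}e^{-m(t-c)\ell'/2}Z(t-c),\qquad Z(\theta)=\int e^{-\theta v^\top Av}\,dv.
$$
Here $A=m(V'-\ell'I)/2\succeq0$, $dv$ is the uniform distribution on the unit sphere of $\mathbb R^{k-1}$, and $C(V)$ does not depend on $t$.

The matrix $A$ has a null vector. Let $x$ be the projection of $v$ onto its orthogonal complement.
Then $v^\top Av=x^\top Ax$, and $x$ has density proportional to $\omega(x)=(1-|x|^2)^{-1/2}$ on the unit ball of dimension $k-2$.
Let $Y(\theta)$ be the uniform average of $e^{-\theta x^\top Ax}$ over this ball.

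We have $\omega\ge1$, and the uniform average of $\omega$ is at most $(k-2)\pi/2\le2k$. Hence $Z\ge Y/(2k)$.
Along each ray, $\omega$ increases and $e^{-\theta x^\top Ax}$ decreases, so $Z\le Y$ by Chebyshev's association inequality.
For $\theta'>\theta>0$, restricting the integral to $|x|\le\sqrt{\theta/\theta'}$ and rescaling gives $Y(\theta')\ge(\theta/\theta')^{(k-2)/2}Y(\theta)$.
These three bounds show that
\begin{align*}
{L(u_1)\over L(u_2)}
&\ge{1\over2k}\Big({u_1\over u_2}\Big)^{m/2}\Big({u_2-c\over u_1-c}\Big)^{(k-2)/2}e^{-m(u_1-u_2)\ell'/2}\\
&={1\over2k}\exp\Big\{{m\over2}\int_{u_2}^{u_1}(z(t)-\ell')\,dt\Big\}.
\end{align*}
On $\{\ell_2\le y\}$ we have $\ell'\le y$.
Integrating $T\,L(u_2)$ over this event proves the lemma.
\qed

\subsection{Proof of Theorem \ref{thm:range}}

For part (1), the estimator differs from $S-I$ in norm by at most $1\{\la_{\min}(S)<1\}+e^{-n}$.
By Theorem II.13 of Davidson and Szarek (2001), for $k\le n$ and $t>0$,
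\begin{equation}
P\big\{\la_{\min}^{1/2}(\Si^{-1/2}S\Si^{-1/2})\le1-\sqrt{k/n}-t\big\}\le e^{-nt^2/2}.
\label{eqn:DS}
\end{equation}
Since $\Si\succeq(1+\la)I$, the claim follows with $t=\sqrt{\ga_\la}-\sqrt{k/n}$, which has a positive limit.

\medskip
For part (2), we may assume that $\la'<\infty$ and, by increasing $m$, that $\ga_\la<\ga<1$.
Choose $c$ such that
$$
(1+\la')^{-1}<c<(1+\la)^{-1},\qquad (1-\sqrt\ga)^2/c<1 .
$$
Choose a strictly decreasing sequence $u_1,u_2,\ldots$ with limit larger than $c$ and with $u_1<\min\{(1+\la)^{-1},c/(1-\ga)\}$.
Then $z_a=1/u_a-\ga/(u_a-c)$ is negative and converges to a negative number as $a\to\infty$.

Suppose that $B(\la,\la')\to0$ along a subsequence.
Take estimators $F$ as in Lemma \ref{lem:eq} whose worst-case bias tends to zero.
Then $E[\tr F]\le Ck$ on the parameter set, where $C$ depends only on $\la'$.
Fix $J$, and under (\ref{eqn:Om}) define the nonnegative measure
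$$
\nu={1\over m}E\Big[\sum_jf_j(1-Q_j)\delta_{\ell_j}\Big]
$$
on $[0,\infty)$. Its mass is at most $C$.
For $a\le J$ we have $z(u_a)\to z_a<0$, so $\ell_j-z(u_a)$ is bounded away from zero.
Multiply the inequality of Lemma \ref{lem:id} by $f_j/\{\ell_j-z(u_a)\}$, sum over $j$ and take expectations.
By (\ref{eqn:g}),
$$
(u_a-c)g_a-\int{\nu(ds)\over s-z(u_a)}=O\Big(\tau\sum_{a'\le J}g_{a'}+E[\rho\,\tr F]\Big).
$$
Since $h\to0$, the perturbations in Lemma \ref{lem:tilt} stay in the parameter set, and the right side tends to zero.
Moreover $g_a\to1/u_a-1$, because the bias tends to zero.

The kernels vanish at infinity, and the masses are bounded uniformly in $J$.
We can therefore take vague subsequential limits, first as $m\to\infty$ and then as $J\to\infty$.
This gives a finite nonnegative measure $\nu_\infty$ on $[0,\infty)$ with
\begin{equation}
\int{\nu_\infty(ds)\over s-z_a}=(u_a-c)\Big({1\over u_a}-1\Big),\qquad a=1,2,\ldots.
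\label{eqn:nu}
\end{equation}

Let $\mu$ be the law of Marchenko and Pastur (1967) with ratio $\ga$ and scale $1/c$.
It has a positive density between its edges $(1\pm\sqrt\ga)^2/c$.
For $z<0$, its Stieltjes transform $G=\int(s-z)^{-1}\mu(ds)$ is the unique positive root of
$$
G\{(1-\ga-\ga zG)/c-z\}=1 .
$$
Substitution shows that $G(z_a)=(u_a-c)/\ga$. In particular, the $z_a$ are distinct.
Also $\int s(s-z_a)^{-1}\mu(ds)=1+z_aG(z_a)=(u_a-c)/(\ga u_a)$.
Thus the signed measure $\ga(s-1)\mu(ds)$ also satisfies (\ref{eqn:nu}).
The two Stieltjes transforms are analytic off $[0,\infty)$, and they agree on a set with a negative accumulation point.
Hence $\nu_\infty(ds)=\ga(s-1)\mu(ds)$.
This measure is negative just above the lower edge $(1-\sqrt\ga)^2/c<1$, which is a contradiction.
\qed

\subsection{Proof of Theorem \ref{thm:low}}

By passing to subsequences, we may assume that $k/m\to\ga\in[0,\infty]$.
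It suffices to treat $\ga<1$.
For $\ga\ge1$, we can then increase $m$ so that $k/m\to\ga'<1$, and let $\ga'\uparrow1$.
Take $J=2$, so that $\gat=(k-2)/m$.

\medskip
We first choose the parameter. We need $0<c_0<u<1$ with
\begin{equation}
(1-c_0)(u-c_0)=\gat u,\qquad\text{and we put}\quad \ka={u-c_0\over1-c_0}.
\label{eqn:dual}
\end{equation}
If $\ga<1/3$, take $\ka$ and $u$ from (\ref{eqn:ka}) and (\ref{eqn:const}) at $\gat$, and let $c_0=2\ka(1+\ka)/(1-\ka)^2$.
With $b^*=b^*(\gat)$, we have
$$
1-c_0={4b^*\over(1-\ka)^2},\qquad u-c_0=\ka(1-c_0),\qquad 1-u={4b^*\over1-\ka},\qquad u+\ka={4\ka\over1-\ka}.
$$
Hence (\ref{eqn:dual}) holds, and
\begin{equation}
{\ka(1-u)\over u+\ka}=b^*(\gat).
\label{eqn:val}
\end{equation}
If $1/3\le\ga<1$, fix any $u\in(0,1)$, and let $c_0$ be the root of (\ref{eqn:dual}) in $(0,u)$.

In both cases, fix $\delta\in(0,1/2)$ and put
$$
(u_1,u_2,c)=(1-\delta\sqrt{\gat})\,(1,u,c_0).
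$$
The constants below may depend on $\ga$, $\delta$ and, in the second case, $u$.
The numbers $c$, $\ka$ and $1-\ka$ are bounded away from zero.
The three gaps $1-u_1$, $u_1-u_2$ and $u_2-c$ are of exact order $\sqrt{\gat}$.

By (\ref{eqn:dual}), $(u_1-c)(u_2-c)=\gat u_1u_2$. With $z^*=c/(u_1u_2)$, this gives
$$
z(t)-z^*=z^*\,{(u_1-t)(t-u_2)\over t(t-c)}.
$$
Thus $z(u_1)=z(u_2)=z^*$.
Let $2\zeta$ be the average of $z(t)-z^*$ over $[u_2,u_1]$.
Then $\zeta$ is of exact order $\sqrt{\gat}$, and $\tau/\zeta=O(k^{-1/4})$.

\medskip
We next bound the contribution of rare events.
Let $F$ be an estimator as in Lemma \ref{lem:eq} with $\RB\le b$ for $0\preceq\Psi\preceq(1/c-1)I$.
We may assume that $b\le b^*(k/m)$, since otherwise there is nothing to prove.
Then $g_1$ and $g_2$ are $O(\sqrt{\gat})$, and $T=\tr F$ has mean at most $M=Ck\sqrt{\gat}$ on this parameter set.
Since $h=o(\sqrt{\gat})$, all precision matrices in Lemmas \ref{lem:tilt} and \ref{lem:edge} lie between $cI$ and $I$ for large $k$.
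Since $m\zeta(u_1-u_2)$ is of exact order $k$, these lemmas give, for some $C'>0$,
\begin{equation}
E[T\rho]\le M\tau/k^2,\qquad E[T\,1\{\ell_2\le z^*+\zeta\}]\le2kMe^{-C'k}.
\label{eqn:rare}
\end{equation}

\medskip
We now compare the two coordinates. Let $d_j=P_{1j}-\ka P_{2j}$.
Subtract the two cases $a=1,2$ of Lemma \ref{lem:id} and divide by $u_1-c$ to get
$$
|(\ell_j-z^*)d_j|\le2(\tau Q_j+\rho_j).
$$
Suppose that $\ell_2>z^*+\zeta$. Then $|d_j|\le2(\tau Q_j+\rho_j)/\zeta$ for $j\ge2$.
For $j=1$, we use $\sum_jd_j=1-\ka$, $\sum_jQ_j=2$ and $\sum_j\rho_j=2\rho$.
For large $k$, these give
$$
d_1\ge1-\ka-4\tau/\zeta-4\rho/\zeta\ge-4\rho/\zeta .
$$
Thus $d_j\ge-(2\tau Q_j+4\rho)/\zeta$ for every $j$ on this event.
On its complement we use $d_j\ge-1$.
Because $f_j\ge0$, it follows from (\ref{eqn:g}) and (\ref{eqn:rare}) that
\begin{align*}
g_1-\ka g_2=E\Big[\sum_jf_jd_j\Big]
&\ge-{2\tau\over\zeta}(g_1+g_2)-{4M\tau\over\zeta k^2}-2kMe^{-C'k}\\
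&=-o(\sqrt{\gat}).
\end{align*}

The bias bound gives $g_1\le(1-u_1+b)/u_1$ and $g_2\ge(1-u_2-b)/u_2$.
Multiply the last display by $u_2=uu_1$, and use $1-u_1=\delta\sqrt{\gat}$ and $u_2\le u$. The result is
$$
b\ge{\ka(1-u)\over u+\ka}-{\delta+o(1)\over u+\ka}\sqrt{\gat}.
$$
If $\ga<1/3$, the theorem follows from (\ref{eqn:val}) by letting $k\to\infty$ and then $\delta\to0$.
If $1/3\le\ga<1$, we afterwards let $u\to0$.
Then $c_0\to0$ and $\ka/u=\ga/(1-c_0)^2\to\ga$, so the bound tends to $\ga/(1+\ga)$.
Finally, if $\ga=0$, then $1/c-1=\{\varphi^{3/2}+\delta+o(1)\}\sqrt{\gat}$.
This is less than $3\sqrt{k/m}$ for large $k$, which proves the last assertion.
\qed

\subsection{Proof of Proposition \ref{prp:uneq}}

Given data satisfying (A1), add independent ${\cal N}_k(0,D_i-D)$ noise to $y_i$, apply an estimator designed for unequal covariances, and average over the noise.
The result is nonnegative definite and has the same mean.
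So every lower bound under (A1) carries over.

By Theorem \ref{thm:low}, there is a $k_1$ such that $B(0,\infty)\ge b^*(k/m)/2$ for all $k\ge k_1$ and all $m$.
In view of (\ref{eqn:gold}), this is the required lower bound for $k\ge k_1$.
For $k<k_1$, assume (A1) and $\RB\le b$ for all $\Psi$.
Let $g(u)$ be the mean of $\Psih_{11}$ under $\beta=0$ and $\Om=\diag(u,1,\ldots,1)$.
By (\ref{eqn:dens}), $u^{-m/2}g(u)$ is log-convex.
With $v=1/(4\sqrt m)$, we get
$$
(v-b)_+^2\le g(1-v)^2\le\Big\{{(1-v)^2\over1-2v}\Big\}^{m/2}g(1)\,g(1-2v)\le2e^{1/16}\,b\,(2v+b).
$$
This fails if $b\le v/10$. Hence $b>1/(40\sqrt m)$, which completes the lower bound.

\medskip
For the upper bound, $E[S]=\bar\Si=\Psi+\bar D$, where $\bar D$ is a known convex combination of the $D_i$.
Let $\eta=\|\bar\Si^{-1/2}S\bar\Si^{-1/2}-I\|$. Then $S\succeq\{1-\min(\eta,1)\}\bar D$.
The estimator
$$
\bar D^{1/2}(\bar D^{-1/2}S\bar D^{-1/2}-I)_+\bar D^{1/2}
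$$
therefore exceeds $S-\bar D$ by a matrix between $0$ and $\min(\eta,1)\bar D$.
Its relative bias is at most $K\,E[\min(\eta,1)]$.

For a unit vector $e$, the variable $e^\top\bar\Si^{-1/2}S\bar\Si^{-1/2}e$ has mean one and is a weighted sum of $n$ independent $\chi_1^2$ variables, with weights at most $K/n$.
By Bernstein's inequality, it differs from one by more than $t$ with probability at most $2\exp\{-n\min(t,t^2)/(CK^2)\}$.
The norm $\eta$ is at most twice the largest such difference over a $1/4$-net of the sphere, and there is such a net with at most $9^k$ points.
A union bound and integration give $E[\eta]\le C_K\sqrt{k/n}$ for $k\le n$.
Since $n\ge m/2$, the upper bound follows.
\qed

\subsection{Proof of Proposition \ref{prp:G1}}

Here $G_1=I-\Si^{-1}$, and $I-(1-\ga_n)S^{-1}$ is unbiased by (\ref{eqn:mom}).
The condition $\sqrt\ga<\la/(2+\la)$ is equivalent to $\ga<1$ and $(1+\la)(1-\sqrt\ga)^2>1-\ga$.
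Under this condition, take $\widehat G=\{I-(1-\ga_n)S^{-1}\}_++e^{-n}I$. Its bias is at most
$$
\big\{E[(\tr S^{-1})^2]\ P(\la_{\min}(S)<1-\ga_n)\big\}^{1/2}+e^{-n}.
$$
The moment is $O(k^2)$, since each diagonal entry of $S^{-1}$ is stochastically at most $n/\chi^2_{n-k+1}$.
The probability is exponentially small by (\ref{eqn:DS}).

For the converse, Lemma \ref{lem:eq} holds for this target with the same proof.
Follow the proof of Theorem \ref{thm:range} (2), with $\la/(2+\la)<\sqrt\ga<1$ and with $c$ chosen so that $(1-\sqrt\ga)^2/c<1-\ga$.
Now $g_a\to1-u_a$, so the right side of (\ref{eqn:nu}) becomes $(u_a-c)(1-u_a)$.
Since $G(0)=c/(1-\ga)$,
$$
\int{\mu(ds)\over s(s-z_a)}={G(z_a)-G(0)\over z_a}={u_a(u_a-c)\over\ga(1-\ga)}.
$$
It follows that $\nu_\infty(ds)=\ga\{1-(1-\ga)/s\}\mu(ds)$.
This measure is negative just above the lower edge of $\mu$, which is again a contradiction.
\qed

\end{document}
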